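# Resilient Monotone Submodular Maximization over Matroid Constraints: An Optimal Hindsight Guarantee against Attacks of Bounded Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer selects an independent set of a matroid, and an attacker then removes part of it. The known guarantees for this problem depend on the curvature of the objective or decay with the number of removals. We show that neither dependence is needed when the attack consumes at most a fraction $\rho<1$ of each capacity of the matroid. We call this fraction the attack's *load*. For every matroid and every normalized monotone submodular objective, a single base retains, under every attack of load at most $\rho$, a $(1-\rho)/2$ fraction of the best value available to a designer who knew the attack in advance. A deterministic ascending-price algorithm achieves this ratio up to a factor $1-\epsilon$. It knows nothing about the attacker, and for fixed $\epsilon$ it makes a nearly quadratic number of evaluations. The hindsight ratio $(1-\rho)/2$ is optimal even with unlimited computation. Against the max-min optimum, with a matroid attacker given by an oracle, it is optimal for deterministic algorithms that make polynomially many queries, and randomization can gain at most a factor $8/7$. The same algorithm has a guarantee for monotone non-submodular objectives with a positive diminishing-returns ratio.

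## I. Introduction

In control, robotics, and optimization, resources are often budgeted group by group, and so are failures:

- (*Control*) *Sensor placement*: Each zone of a power grid can host ten sensors, and three may be compromised in every zone at once. Where should the sensors go?
- (*Robotics*) *Team deployment*: Depots and regions have nested limits on the robots they launch, and each may lose a quarter of its limit. Which robots should fly?
- (*Optimization*) *Data selection*: Each provider supplies a quota of records and may later withdraw half of it. Which records should be requested?

Without failures, such questions take the form
$$\max_{A\in\mathcal I} f(A), \tag{1}$$
where $(V,\mathcal I)$ is a matroid. For monotone submodular $f$, the greedy algorithm achieves $1/2$ of the optimum [2]. Tzoumas, Jadbabaie, and Pappas [1] introduced the resilient version
$$\max_{A\in\mathcal I}\ \min_{B\subseteq A,\ B\in\mathcal I'} f(A\setminus B). \tag{2}$$
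Their attacker $\mathcal I'$ is a uniform matroid, or a partition matroid with the same blocks as $\mathcal I$.

Let $\alpha$ and $\beta$ be the ranks of $\mathcal I$ and $\mathcal I'$. For submodular $f$ with curvature $\kappa_f$, the ratio in [1] for a general matroid is
$$\frac{\max\{1-\kappa_f,\ 1/(1+\beta),\ 1/(\alpha-\beta)\}}{1+\kappa_f}.$$
For monotone $f$ with total curvature $c_f$, it is $(1-c_f)^3$.

Two sensors that duplicate each other already make $\kappa_f=c_f=1$. In the grid example, the guarantee then tends to zero as the number of zones grows. The algorithm of [1] does suffer such losses. Let both matroids be uniform with $\alpha=2\beta$, and take $\beta$ copies of an item of weight $2$ together with $2\beta$ distinct items of weight $1$. That algorithm selects all the copies as bait and is left with value $2$, while the optimum is at least $\beta$.

Other work concerns an attacker with one global budget. Under a cardinality constraint [3], an asymptotic ratio of $0.387$ is known for $\beta=o(\sqrt\alpha)$ [4] and for $\beta=o(\alpha/\log^3\alpha)$ [5]. For $\beta$ linear in $\alpha$, the constants in [6], [7] depend on how close $f$ is to additive. The multi-robot guarantees of [8], [9] also depend on curvature or on $\beta$. Deletion-robust summaries [10] address a different problem, in which extra elements are stored and the solution is chosen after the deletions.

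This paper asks whether resilience must deteriorate as the system grows. We show that it need not, provided that no capacity of the matroid can be attacked in full.

**Contributions.**

- (*Problem*) We measure an attack by its *load*, a parameter defined by the designer's matroid alone. We allow any family of attacks that is closed under subsets.
- (*Solution*) We give a deterministic algorithm that does not access $\mathcal I'$. For monotone submodular $f$, up to an arbitrarily small loss, it has the following guarantees:
  - *hindsight performance*: its output achieves $(1-\rho)/2$ of the hindsight optimum under every attack of load at most $\rho$, simultaneously for all $\rho$;
  - *approximation performance*: it achieves the same ratio for eq. (2) when all attacks have load at most $\rho$. In the partition model of [1], with block budgets $\beta_i\le\rho\alpha_i$, it achieves $(1-\rho)/(2-\rho)$.
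- (*Limits*) We prove that $(1-\rho)/2$ is the exact hindsight ratio. It is also the exact deterministic polynomial-query ratio for eq. (2) with an oracle-given matroid attacker of load at most $\rho$.

To our knowledge, no curvature-free constant was previously known for the partition model, even when the designer selects two elements per block and the attacker removes one.

The algorithm builds on several known ideas: the rule that swaps out the cheapest element of a circuit [11], [12], its repetition over several passes [13], ascending prices [14], and the Lovász extension [15]. The new step is to credit each selected element with only its price, and to show that the resulting prices are spread evenly over sets that a bounded-load attack cannot exhaust. The query lower bounds use the hidden-set method of Svitkina and Fleischer [16]. Their use of surviving elements that duplicate the designer's choice is related to the lower bounds in [17].

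**Organization of the rest of the paper.** Section II defines the load and the problem. Section III presents the algorithm, Section IV its guarantees, and Section V the limits. Section VI concludes. The proofs are in the appendices.

**Notation.** We write $n=|V|$, $f(v)=f(\{v\})$, and $f(X|Y)=f(X\cup Y)-f(Y)$. The matroid $(V,\mathcal I)$ has rank function $r$, closure $\operatorname{cl}$, and rank $\alpha$. Loops can never be selected, so we assume there are none. Standard facts about matroids and submodular functions are in [18].

## II. Resilient Maximization against Attacks of Bounded Load

**Definition 1 (Cyclic set).** A *circuit* is a minimal dependent set. A set is *cyclic* if it is a union of circuits.

**Definition 2 (Load).** For $B\subseteq V$, $\operatorname{load}(B)$ is the least $\rho\ge0$ such that
$$|B\cap F|\le\rho\, r(F)\quad\text{for every cyclic set }F.$$
A family of sets has load at most $\rho$ if each of its members does.

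The load is non-decreasing and subadditive, and independent sets have load at most $1$. Lemma 1 in Appendix B shows that an attack using at most a $\rho$ fraction of each capacity has load at most $\rho$. This gives the first three examples below.

**Uniform and partition matroids.** Suppose the designer selects up to $\alpha_i$ elements from block $V_i$, and the attacker removes up to $\beta_i$. The load is at most $\max_i\beta_i/\alpha_i$, for any number of blocks.

**Laminar matroids.** The same bound holds when any two of the sets $V_i$ are nested or disjoint.

**Matroid unions.** Suppose the designer selects a union of $s$ independent sets of some matroid, and the attacker removes a union of $s'$ such sets. The load is at most $s'/s$. This covers transversal constraints in which each hub serves $s$ sensors.

**A global attack budget.** If every circuit has more than $s$ elements, then $\beta$ removals have load at most $\beta/s$.

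**Problem 1.** The parameters are:

- a matroid $(V,\mathcal I)$;
- a non-empty family $\mathcal I'\subseteq2^V$ of attacks, closed under subsets;
- a non-decreasing function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$.

The goal is to find $A\in\mathcal I$ maximizing
$$\operatorname{val}(A)=\min_{B\subseteq A,\ B\in\mathcal I'}f(A\setminus B).$$

We denote the optimal value by $f^\star$. As in [4]–[6], we also use the *hindsight optimum*
$$H(B)=\max_{X\in\mathcal I}f(X\setminus B).$$
If $B\in\mathcal I'$, then $B\cap X$ is an admissible attack on any $X$. Hence
$$H(B)\ge f^\star\quad\text{for all }B\in\mathcal I'. \tag{3}$$

## III. Algorithm for Problem 1

The algorithm keeps a base $A$ and a bookkeeping vector $x\in[0,1]^V$. For $\theta\in(0,1]$, let $S_\theta(x)=\{v:x_v\ge\theta\}$, and define
$$\hat f(x)=\int_0^1f(S_\theta(x))\,d\theta,\qquad g(v,t|x)=\int_0^t f(v|S_\theta(x))\,d\theta .$$
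Raising $x_v$ to $t\ge x_v$ increases $\hat f$ by exactly $g(v,t|x)$. As a function of $t$, this gain is continuous, non-decreasing, piecewise linear, and zero on $[0,x_v]$. It is determined by $O(n)$ evaluations of $f$.

### A. Intuition behind Algorithm 1

*a) Each element is credited with only its price.* The greedy algorithm credits an element with its full marginal value, so backups of that element look worthless. Algorithm 1 raises $x_v$ only until $v$ has paid an entry price. The rest of its value stays available for other elements to claim.

*b) Prices rise together.* An entrant pays one level more than the cheapest element of the circuit it closes. A price can therefore be high only inside a cyclic set that is spanned by elements of nearly that price or more. An attack of load $\rho$ removes at most a $\rho$ fraction of those elements.

*c) The resulting ratio.* Let $f$ be submodular, and let $W$ be the total price of $A$. Ignoring small errors, the survivors are worth at least $(1-\rho)W$. A hindsight solution can add at most the destroyed credit $\rho W$, plus the prices of its own rejected elements, which total at most $W$. The ratio is thus at least $(1-\rho)/((1-\rho)+\rho+1)$.

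---

**Algorithm 1: Ascending-price algorithm for Problem 1**

**Input:** matroid $(V,\mathcal I)$, function $f$, accuracy $\epsilon\in(0,1/5)$. **Output:** base $A$.

1. Let $A$ be a base maximizing $\sum_{v\in A}f(v)$, stored as a list.
2. If $A=V$, return $A$. Set $d=\max_{u\notin A}f(u)$. If $d=0$, return $A$.
3. Define $\lambda_j=\frac d\alpha\big((1+\epsilon)^j-1\big)$ for $j\ge0$. Set $x\leftarrow0$ and $\ell(v)\leftarrow0$ for all $v$.
4. Set $y\leftarrow x$ and $x\leftarrow0$. For each $v\in A$ in list order, set $x_v$ to the largest $t\in[0,y_v]$ with $g(v,t|x)\le\lambda_{\ell(v)}$.
5. Set $Q\leftarrow V\setminus A$ and $\Gamma\leftarrow0$.
6. While $Q\neq\emptyset$:
   - (a) Take an element $u$ out of $Q$, and let $C$ be the circuit in $A\cup\{u\}$.
   - (b) Choose $v\in C\setminus\{u\}$ with the lowest level $j=\ell(v)$. Set $\ell(u)\leftarrow j+1$.
   - (c) If $g(u,1|x)<\lambda_{j+1}$, *reject* $u$.
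   - (d) Otherwise *admit* $u$ and *evict* $v$. Set $x_u$ to the least $t$ with $g(u,t|x)=\lambda_{j+1}$. Delete $v$ from $A$, append $u$ to $A$, put $v$ in $Q$, and add $\lambda_j$ to $\Gamma$.
7. If $\Gamma\le\epsilon\sum_{v\in A}\lambda_{\ell(v)}$, return $A$. Otherwise go to line 4.

---

### B. Description of steps in Algorithm 1

*a) Initialization (lines 1–3).* These lines fix the price scale. An element $v$ has *level* $\ell(v)$ and *price* $\lambda_{\ell(v)}$.

*b) Trimming (line 4).* Lines 4–7 form a *round*. A round begins by releasing the credit of evicted elements and lowering the remaining coordinates of $x$ where necessary.

*c) Bidding (lines 5–6).* Every element outside $A$ is offered entry, including each element that has just been evicted. Eviction leaves $x$ unchanged, so $x$ only increases during bidding.

*d) Stopping (line 7).* The algorithm stops after a round in which the evicted prices are small compared with the total price of $A$.

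## IV. Performance Guarantees for Algorithm 1

### A. Diminishing-returns ratio of non-decreasing functions

**Definition 3.** The *diminishing-returns ratio* of $f$ is the largest $\gamma\in[0,1]$ such that $f(v|S)\ge\gamma f(v|S')$ for all $S\subseteq S'\subseteq V$ and $v\in V$.

This is one minus the inverse curvature of [6]. It equals $1$ exactly when $f$ is submodular, and it is always at least $1-c_f$. Unlike curvature, it places no limit on redundancy between elements. Integrating the definition gives
$$g(v,t|x)\ge\gamma\, g(v,t|y)\quad\text{whenever }x\le y. \tag{4}$$

### B. Performance analysis for Algorithm 1

**Theorem 1 (Performance of Algorithm 1).** *Consider an instance of Problem 1 in which $f$ has diminishing-returns ratio $\gamma>0$, and let $\epsilon\in(0,1/5)$. Define*
$$\Psi(\rho,\mu)=(1-5\epsilon)\,\frac{\gamma^2(1-\rho)}{\gamma^2(1-\rho)+\mu}.$$
*Algorithm 1 returns a base $A$, and the following hold for every $\rho\in[0,1]$.*

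1. *(Hindsight performance) Every $B\subseteq A$ with $\operatorname{load}(B)\le\rho$ satisfies $f(A\setminus B)\ge\Psi(\rho,1+\rho)\,H(B)$. For submodular $f$, this reads*
$$f(A\setminus B)\ge(1-5\epsilon)\,\frac{1-\rho}{2}\,H(B).$$
2. *(Approximation performance) If $\mathcal I'$ has load at most $\rho$, then $\operatorname{val}(A)\ge\Psi(\rho,1+\rho)f^\star$. If $\mathcal I$ and $\mathcal I'$ are partition matroids on the same blocks with $\beta_i\le\rho\alpha_i$, then $\operatorname{val}(A)\ge\Psi(\rho,1)f^\star$. For submodular $f$, the latter reads*
$$\operatorname{val}(A)\ge(1-5\epsilon)\,\frac{1-\rho}{2-\rho}\,f^\star .$$
3. *(Running time) The algorithm makes $O\big(n^2\epsilon^{-2}\log\frac{\alpha}{\epsilon\gamma}\big)$ evaluations of $f$ and independence tests.*

There are finitely many bases, so one of them is returned for a sequence of accuracies tending to zero. This gives an exact structural statement.

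**Corollary 1.** *For every matroid and every non-decreasing submodular $f$ with $f(\emptyset)=0$, there is a base $A$ such that*
$$f(A\setminus B)\ge\frac{1-\operatorname{load}(B)}2\ \max_{X\in\mathcal I}f(X\setminus B)\qquad\text{for all }B\subseteq A.$$

**Independence of system size.** If half of every block's quota may fail and $f$ is submodular, Theorem 1 gives nearly $1/3$ of $f^\star$. This holds for any curvature and any number of blocks.

**No knowledge of the attacker.** Algorithm 1 uses none of $\mathcal I'$, $\rho$, and $\gamma$. One design serves all attack models at once.

**Running time.** For fixed $\epsilon$ and $\gamma$, the number of evaluations is within a logarithmic factor of the $O(n^2)$ bound in [1].

**Scope.** Theorem 1 gives nothing at load $1$. This case occurs, for example, when each robot selects one action and that action can be removed. The bounds of [1] are also stronger when the curvature is near zero.

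## V. Limits on Resilience

In this section, an algorithm is *efficient* if it makes polynomially many value queries to $f$ and membership queries to $\mathcal I'$. It knows $\mathcal I$, and its other computation is unrestricted.

**Theorem 2 (Optimality).** *Fix a rational $\rho\in(0,1)$ and $\eta>0$. Consider non-decreasing submodular objectives.*

1. *(Hindsight) There are a partition matroid and a coverage function such that every $A\in\mathcal I$ has a subset $B$ of load at most $\rho$ with $f(A\setminus B)<\big(\frac{1-\rho}2+\eta\big)H(B)$.*
2. *(Deterministic algorithms) No efficient deterministic algorithm guarantees $\operatorname{val}(A)\ge\big(\frac{1-\rho}2+\eta\big)f^\star$ when $\mathcal I$ is a partition matroid and $\mathcal I'$ is a matroid of load at most $\rho$.*
3. *(Randomized algorithms) On the same class, no efficient randomized algorithm guarantees $\mathbb E\operatorname{val}(A)\ge\big(\frac{1-\rho}{2-\rho+\rho^2}+\eta\big)f^\star$.*
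4. *(Known attacker) No efficient randomized algorithm guarantees $\mathbb E\operatorname{val}(A)\ge(1-\rho+\eta)f^\star$, even when both matroids are uniform with $\beta=\rho\alpha$.*

Parts 1 and 2 match Theorem 1. Since $2-\rho+\rho^2\ge7/4$, part 3 limits the gain from randomization to a factor $8/7$. Part 4, a direct adaptation of [16], shows that the partition guarantee is within a factor $2-\rho$ of the best possible.

## VI. Concluding Remarks & Future Work

For monotone submodular objectives over any matroid, a load bounded away from $1$ suffices for constant-factor resilience. The exact hindsight ratio is $(1-\rho)/2$.

Three questions remain open here: the exact randomized ratio for Problem 1, the exact ratio for explicitly given partition attackers, and whether a counterpart of Corollary 1 holds for intersections of matroids.

## Appendix A: Notation

Suppose Algorithm 1 passes line 2, and let $A^0$ be its initial base. Write $w(v)=\lambda_{\ell(v)}$ and $w(Y)=\sum_{v\in Y}w(v)$. Define
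$$\Delta_j=\lambda_{j+1}-\lambda_j=\frac{\epsilon d}{\alpha}(1+\epsilon)^j,\qquad A_j=\{v\in A:\ell(v)\ge j\}.$$

At termination, let $F_j$ be the union of the circuits contained in $\operatorname{cl}(A_j)$, and put
$$U=\sum_{j\ge0}\Delta_j\,r(F_j),\qquad W=\sum_{j\ge1}\Delta_{j-1}\,r(F_j).$$

The statements of Lemmas 3–6 refer to the state at termination. At that time, every $u\notin A$ has been rejected during the last round, at price $w(u)$.

## Appendix B: Preliminary Lemmas

**Lemma 1.** *Suppose the convex hull of the independent sets is $\{z\in[0,1]^V:Mz\le c\}$. If $M\mathbf 1_B\le\rho c$ with $\rho\ge0$, then $\operatorname{load}(B)\le\rho$.*

*Proof.* Let $F$ be cyclic. The maximum of $\sum_{v\in F}z_v$ over the polytope is $r(F)$. Take an optimal dual solution $\pi,\sigma\ge0$, so that
$$M^\top\pi+\sigma\ge\mathbf 1_F,\qquad c^\top\pi+\mathbf 1^\top\sigma=r(F).$$
Since $F$ is cyclic, for each $v$ it has a basis avoiding $v$. Complementary slackness therefore gives $\sigma=0$. Hence $|B\cap F|\le\pi^\top M\mathbf 1_B\le\rho\,\pi^\top c=\rho\,r(F)$. ∎

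For partition and laminar matroids, the capacity constraints give such a description. For the $s$-fold union of a matroid with rank function $r_0$, the constraints are $\sum_{v\in S}z_v\le s\,r_0(S)$ for all $S$ [18].

**Lemma 2.** *Algorithm 1 makes $O(\alpha\epsilon^{-1}\log(2\alpha/\gamma))$ admissions and runs $O(\epsilon^{-2}\log(\alpha/(\epsilon\gamma)))$ rounds.*

*Proof.* Consider an admission that evicts an element of level $j\ge1$. Every element $z$ of the circuit $C$ was admitted, now or earlier, at a price of at least $\lambda_j$. By (4), that price is at most $f(z)/\gamma$. Some $z\in C$ lies outside $A^0$, and so has $f(z)\le d$. Thus $\lambda_j\le d/\gamma$.

It follows that levels in $A$ never exceed $1+\log_{1+\epsilon}(1+\alpha/\gamma)$, and prices in $A$ never exceed $2d/\gamma$. Each admission increases the sum of the levels in $A$ by one. This bounds the number of admissions.

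An eviction at level $j$ increases $w(A)$ by $\Delta_j\ge\epsilon\lambda_j$. So a round increases $w(A)$ by at least $\epsilon\Gamma$. If the round is not the last, this increase exceeds $\epsilon^2$ times the new value of $w(A)$. Such a round ends with $w(A)\ge\lambda_1=\epsilon d/\alpha$, and each later non-final round multiplies $w(A)$ by at least $1/(1-\epsilon^2)$. Since $w(A)\le2\alpha d/\gamma$ throughout, the bound on the rounds follows. ∎

**Lemma 3.** *For all $Y\subseteq V$ and $B\subseteq A$,*
$$w(Y)\le\operatorname{load}(Y)\,U,\qquad w(A\setminus B)\ge(1-\operatorname{load}(B))\,W .$$

*Proof.* We first show that no set $\operatorname{cl}(A_i)$ ever shrinks. Only admissions change $A_i$. Suppose $u$ evicts $v$, whose level is $j$.

- If $i\le j$, then $C\setminus\{u\}\subseteq A_i$. Exchanging $v$ for $u$ along the circuit $C$ preserves $\operatorname{cl}(A_i)$.
- If $i>j$, then $A_i$ loses no element.

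Now suppose line 6(b) gives $u$ the level $j+1$. At that moment $C\subseteq\operatorname{cl}(A_i)$ for every $i\le j$, and these inclusions persist. At termination, therefore,
$$\ell(u)\ge i+1\quad\Longrightarrow\quad u\in F_i .$$
This holds whether $u$ was admitted or rejected. Since each $F_i$ is cyclic,
$$w(Y)=\sum_{i\ge0}\Delta_i\,\big|\{u\in Y:\ell(u)\ge i+1\}\big|\le\sum_{i\ge0}\Delta_i\,|Y\cap F_i|\le\operatorname{load}(Y)\,U .$$

For the second inequality, let $u\in F_i\setminus A_i$. The circuit in $A_i\cup\{u\}$ lies in $\operatorname{cl}(A_i)$, and hence in $F_i$. So the independent set $A_i\cap F_i$ spans $F_i$ and has size $r(F_i)$. Consequently
$$|A_i\setminus B|\ge r(F_i)-|B\cap F_i|\ge(1-\operatorname{load}(B))\,r(F_i).$$
Multiply by $\Delta_{i-1}$ and sum over $i\ge1$. ∎

**Lemma 4.** *Every $T\subseteq A$ satisfies $f(T)\ge\gamma\,w(T)$.*

*Proof.* We maintain the following invariant between steps of the algorithm. Each $v\in A$ has a *witness* $z^v\in[0,1]^V$ such that
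$$g(v,x_v|z^v)=w(v),\qquad z^v_u\ge x_u\ \text{ for all }u\in A\text{ listed before }v.$$
Initially, zero vectors are witnesses.

When $u$ is admitted, take the vector $x$ just before its admission as its witness. Only $x_u$ changes, and $u$ is last in the list. So the other witnesses remain valid.

Line 4, taken as a whole, increases no coordinate. If it leaves $x_v$ unchanged, the old witness of $v$ remains valid. If it lowers $x_v$, then by continuity $g(v,x_v|x')=w(v)$, where $x'$ is the partly rebuilt vector just before $v$ is processed. Then $x'$ is a witness.

At termination, let $x^S$ denote $x$ with its coordinates outside $S$ set to zero. Let $T_{<v}$ be the elements of $T$ listed before $v$. Since $x^{T_{<v}}\le z^v$, inequality (4) gives
$$f(T)\ge\hat f(x^T)=\sum_{v\in T}g\big(v,x_v\,\big|\,x^{T_{<v}}\big)\ge\gamma\sum_{v\in T}g(v,x_v|z^v)=\gamma\,w(T).\qquad∎$$

**Lemma 5.** *We have $\hat f(x)\le(1+\epsilon)w(A)$. Moreover, for all $T\subseteq A$ and $Y\subseteq V\setminus A$,*
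$$\gamma\,f(Y|T)\le w(A\setminus T)+w(Y)+\epsilon\,w(A).$$

*Proof.* In the last round, $x$ is built from zero by a sequence of raises. There is one raise for each element of $A$ at the start of the round, and one for each admission. Each raise thus corresponds to one stay of an element in $A$, and it increases $\hat f$ by at most the price of that stay.

The stays that end in eviction have total price $\Gamma\le\epsilon w(A)$. The remaining stays are those of the final elements of $A$. This proves the first claim.

For the second, define
$$\hat f_T(x)=\int_0^1f(T\cup S_\theta(x))\,d\theta,$$
so that $\hat f_T(0)=f(T)$. Raising a coordinate in $T$ does not change $\hat f_T$. By Definition 3, any other raise increases $\hat f_T$ by at most $1/\gamma$ times the increase in $\hat f$. Hence, at termination,
$$\hat f_T(x)\le f(T)+\big(w(A\setminus T)+\epsilon w(A)\big)/\gamma .$$

Now raise the coordinates $u\in Y$ to $1$, one at a time. Each $u$ was rejected in the last round at some vector $x'\le x$, with $g(u,1|x')<w(u)$. By Definition 3, raising it increases $\hat f_T$ by at most $w(u)/\gamma$. After these raises, $\hat f_T$ is at least $f(T\cup Y)$. ∎

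**Lemma 6.** $W\ge(1-4\epsilon)U$.

*Proof.* Since $\Delta_j=(1+\epsilon)\Delta_{j-1}$ and $\Delta_0r(F_0)\le\epsilon d$,
$$U\le(1+\epsilon)W+\epsilon d. \tag{5}$$

Take $u_0\notin A^0$ with $f(u_0)=d$. Because $A^0$ is a maximum-weight base, every element of the circuit in $A^0\cup\{u_0\}$ has value at least $d$. Some element $u$ of this circuit lies outside the final base $A$. Let $x'\le x$ be the vector at its rejection in the last round. Then
$$d\le f(u)\le\hat f(x')+g(u,1|x')\le(1+\epsilon)w(A)+w(u)\le3U .$$
The third inequality uses Lemma 5. The last uses Lemma 3 for the independent sets $A$ and $\{u\}$.

Substituting in (5) gives $W\ge\frac{1-3\epsilon}{1+\epsilon}U\ge(1-4\epsilon)U$. ∎

## Appendix C: Proof of Theorem 1

### A. Proof of parts 1 and 2 (hindsight and approximation performance)

Let $B\subseteq A$ have load at most $\rho$, and put $T=A\setminus B$. Let $X\subseteq V\setminus B$ and $\mu\ge1$ satisfy $\operatorname{load}(B\cup X)\le\mu$. We prove that
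$$f(T)\ge\Psi(\rho,\mu)\,f(T\cup X). \tag{6}$$

If the algorithm returns at line 2, then every element outside $A$ has zero marginal value on every set, because $\gamma>0$. So $f(T\cup X)=f(T)$, and (6) holds.

Otherwise, Lemmas 4, 3, and 6 give
$$f(T)\ge\gamma(1-\rho)(1-4\epsilon)\,U. \tag{7}$$
Since $X\cap A\subseteq T$, Lemma 5 with $Y=X\setminus A$ and then Lemma 3 give
$$\gamma f(X|T)\le w(B\cup X)+\epsilon w(A)\le(\mu+\epsilon)U\le\mu(1+\epsilon)\,U. \tag{8}$$

Because $(1-5\epsilon)(1+\epsilon)\le1-4\epsilon$, inequalities (7) and (8) imply
$$(1-5\epsilon)\gamma^2(1-\rho)\,f(X|T)\le\mu f(T).$$
Writing $f(T\cup X)=f(T)+f(X|T)$ now yields (6).

*Part 1.* Take $X\in\mathcal I$ disjoint from $B$ with $f(X)=H(B)$. By subadditivity, $\operatorname{load}(B\cup X)\le1+\rho$. Apply (6).

*Part 2.* The first claim follows from part 1 and (3).

For partition matroids, let $B$ be a worst attack on $A$, and let $A^\star$ be optimal. Extend $B\cap A^\star$ to an attack $B'\subseteq A^\star$ that has $\min\{\beta_i,|A^\star\cap V_i|\}$ elements in each block. Put $X=A^\star\setminus B'$.

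Then $X\cap B=\emptyset$, $f(X)\ge f^\star$, and $|X\cap V_i|\le\alpha_i-\beta_i$. So $B\cup X$ is independent, and (6) applies with $\mu=1$. ∎

### B. Proof of part 3 (running time)

A round with $a$ admissions computes $n+a$ gain functions and at most $n+a$ circuits. Each takes $O(n)$ queries. Lemma 2 gives the stated bound. ∎

## Appendix D: Proof of Theorem 2

### A. A common construction

Fix a rational $h\in(0,1)$. Let $m\to\infty$ through common multiples of the denominators of $\rho$ and $h$. Set
$$k=m^2,\qquad q=hm,\qquad b=\lceil\sqrt m\,\rceil .$$
The quantities $m$, $q$, and $bm$ are all $o(k)$.

Let $P$ be an array with $k$ rows and $k^2$ elements in each row. Of these rows, $q$ are *heavy* and the rest are *light*. Each heavy row has its own $m$ points, and every element of the row covers all of them. Each light element covers one point of its own. Let $\phi(S)$ be the number of points covered by $S$.

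A *transversal* $G$ takes one element from each row, so $\phi(G)=(1+h)k-q$. For a uniformly random transversal and a fixed set $Y$ with $|Y|\le2k$,
$$\Pr\big(|Y\cap G|>b\big)\le\binom{2k}{b}k^{-2b}\le(2/k)^b. \tag{9}$$
This is smaller than every inverse polynomial in $m$.

In parts 1–3, the ground set is a disjoint union $P\cup Z$ of size polynomial in $m$. The designer may select up to $k$ elements of $P$ and any subset of $Z$. Every non-empty cyclic set lies in $P$ and has rank $k$. So an attack has load at most $\rho$ whenever it contains at most $\rho k$ elements of $P$.

**Lemma 7.** *Let $S\subseteq P$ with $|S|\le k$. There are $p\in[\rho,1]$, a set $D\subseteq S$ with $|D|\le\rho k$, and a set $T$ with $S\setminus D\subseteq T\subseteq P$ and $|T|\le k$, such that $T$ covers exactly $(1-p)k$ light points and at most $h(1-\rho/p)k+m$ heavy points.*

*Proof.* Let $s$ be the number of heavy elements of $S$.

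If $s\le\rho k$, set $p=\rho$. Put all heavy elements of $S$ in $D$, and then add light elements until $|D|=\rho k$ or $D=S$.

If $s>\rho k$, set $p=s/k$. Choose the $\lfloor\rho q/p\rfloor$ heavy rows containing the fewest elements of $S$, and let $D$ be the elements of $S$ in those rows. Then $|D|\le(\rho/p)s=\rho k$, and at most $(1-\rho/p)q+1$ heavy rows remain.

In both cases, $S\setminus D$ has at most $pk$ heavy elements and at most $(1-p)k$ light elements. Add light elements to obtain $T$. ∎

For parts 1 and 2, take $h=2\rho/(1+\rho)$. Direct expansion shows that
$$\frac{1-\rho}2(2+h-p)-\Big[h\Big(1-\frac\rho p\Big)+1-p\Big]=\frac{(1+\rho)(p-h)^2}{2p}\ge0 .$$
With $\Lambda=(2+h-p)k\in[k,3k]$, Lemma 7 therefore gives
$$\phi(T)\le\frac{1-\rho}2\,\Lambda+m. \tag{10}$$

### B. Proof of part 1 (hindsight)

Let $Z$ contain one duplicate of each light element, and let $f$ count covered points. Given $A\in\mathcal I$, apply Lemma 7 to $S=A\cap P$.

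Let $B$ consist of $D$ and all elements of $A\cap Z$ that do not duplicate an element of $T$. Then $\operatorname{load}(B)\le\rho$ and $f(A\setminus B)\le\phi(T)$.

Choose a transversal disjoint from $S\cup T$, and add the duplicates of the light elements of $T$. The resulting set is independent, avoids $B$, and has value $\Lambda-q$. So $H(B)\ge\Lambda-q$, and (10) proves the claim for large $m$. ∎

### C. Proof of part 2 (deterministic algorithms)

*Reference instance.* Let $Z$ be a second array of the same shape as $P$. For $S'\subseteq P$ and $Y\subseteq Z$, define
$$f_0(S'\cup Y)=\min\{3k,\ \phi(S')+3|Y|\}.$$
The reference attacker may remove up to $\rho k$ elements of $P$ and up to $|Z|-k$ elements of $Z$. Let $A$ be the algorithm's output on this instance, and apply Lemma 7 to $S=A\cap P$.

*Modified instance.* Draw random transversals $G$ of $P$ and $R$ of $Z$. Add the restriction $|B\cap G|\le b$ to the attacker. This gives a laminar matroid of load at most $\rho$. Replace $f_0$ by
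$$f_1(S'\cup Y)=\min\{3k,\ \phi(S')+3|Y|,\ \phi(S'\cup T)+3|Y\setminus R|+3b\}.$$

The function $f_1$ is non-decreasing and vanishes at $\emptyset$. To see that it is submodular, regard its second and third terms as the values of one function without and with an extra element. Each term is submodular. The extra element has marginal value $\phi(T|S')-3|Y\cap R|+3b$, which is non-increasing. So the extended function is submodular. Minimizing over the extra element preserves submodularity, and so does truncating the resulting non-decreasing function at $3k$.

*The algorithm cannot distinguish the instances.* The functions $f_0$ and $f_1$ can differ only if $|Y\cap R|>b$ and $|Y\setminus R|<k$. The latter condition forces $|Y|<2k$. The two attack oracles can differ only if $|B\cap P|\le\rho k$ and $|B\cap G|>b$.

Apply (9) and a union bound over the queries of the reference run. For large $m$, some choice of $G,R$ leaves all answers unchanged and also satisfies $|G\cap(S\cup T)|\le b$. For this choice, the algorithm again returns $A$.

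*Values.* The attack $D\cup((A\cap Z)\setminus R)$ is admissible. The third term of $f_1$ then gives $\operatorname{val}(A)\le\phi(T)+3b$.

Any attack on $G\cup Z$ leaves at least $k$ elements of $Z$, so the second term of $f_1$ is at least $3k$. It also removes at most $b$ elements of $G$. Therefore
$$f^\star\ge\min\{3k,\ \phi(G\cup T)-bm\}\ge\Lambda-q-b-bm .$$
By (10), $\operatorname{val}(A)/f^\star\le(1-\rho)/2+o(1)$. ∎

### D. Proof of part 3 (randomized algorithms)

Take $h=\rho$, and write $\delta=1-\rho$. Let $Z$ contain one element for each point, covering only that point. Let $f$ count covered points.

Call a subset of $Z$ a *reserve* if it has $\delta k$ elements, of which at most $\delta\rho k$ cover heavy points. A reference attack contains at most $\rho k$ elements of $P$ and is disjoint from some reserve.

For a random transversal $G$, modify the attacker in two ways. Require $|B\cap G|\le b$, and require the avoided reserve to cover at most $b$ of the light points covered by $G$. Both attackers are direct sums of a laminar matroid on $P$ and the dual of a laminar matroid on $Z$. Both have load at most $\rho$.

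Fix the algorithm's random bits, and run it against the reference attacker. For each query answered positively, fix a reserve that it avoids. By (9), with probability $1-o(1)$ over $G$, all positive answers stay positive. Negative answers always stay negative. In that event the output $A$ is unchanged.

Apply Lemma 7 to the part of the reference output in $P$. We have
$$\rho(1-\rho/p)\le\delta\rho,\qquad \rho(1-\rho/p)+1-p=\delta-\frac{(p-\rho)^2}{p}\le\delta .$$
So some reserve $Y_0$ covers all but at most $m$ of the points covered by $T$. By (9), the attack $D\cup((A\cap Z)\setminus Y_0)$ is admissible in the modified instance with probability $1-o(1)$. It leaves value at most $\delta k+m$.

Now consider any modified attack on $G\cup Z$. The survivors of $G$ cover at least $(1+\rho)k-q-bm$ points. The surviving reserve covers at least $\delta^2k-b$ light points not covered by $G$. Hence
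$$f^\star\ge(1+\rho+\delta^2)k-o(k)=(2-\rho+\rho^2)k-o(k).$$

Since $\operatorname{val}(A)/f^\star\le1$ always, its expectation over $G$ and the random bits is at most $\delta/(2-\rho+\rho^2)+o(1)$. The same bound therefore holds for some fixed $G$. ∎

### E. Proof of part 4 (known attacker)

Fix $0<\zeta<\min\{\rho,\eta\}/3$. Let $\alpha\to\infty$ with $K=(1-\rho)\alpha$ an integer, and set $n=\alpha^2$ and $\tau=1-\rho+2\zeta$. Put each element in $R$ independently with probability $1-\rho+\zeta$. Following [16], consider the non-decreasing submodular functions
$$f_0(S)=\min\{K,|S|\},\qquad f_R(S)=\min\big\{K,\ |S\setminus R|+\min\{|S\cap R|,\tau K\}\big\}.$$

They differ at $S$ only if both $|S\cap R|>\tau K$ and $|S\setminus R|<(1-\tau)K$. By Hoeffding's inequality, the first event is exponentially unlikely when $|S|\le K$, and the second is exponentially unlikely when $|S|>K$.

Fix the algorithm's random bits. With probability $1-o(1)$, all of the following hold:

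- the algorithm returns the same set $A$ on $f_R$ as on $f_0$;
- $|A\setminus R|\le\rho\alpha$, so removing $A\setminus R$ gives $\operatorname{val}(A)\le\tau K$;
- $|V\setminus R|\ge\alpha$, so $f^\star=K$.

Averaging as in part 3 gives a fixed $R$ with expected ratio at most $\tau+o(1)$, which is less than $1-\rho+\eta$ for large $\alpha$. ∎
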